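# Adaptive sampling with interruptible evaluations at nearly optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive sampling estimates a sum of bounded nonnegative terms by evaluating randomly chosen ones. Lynch proved that it attains any relative error $\varepsilon$ and confidence $1-\delta$, at an expected cost proportional to the mean cost of evaluating a term. Algorithms that take the optimal number of samples are known, but they too pay the mean cost for each sample. We show that this can be avoided when evaluations may be suspended. We assume $\varepsilon\le1/2$ and $\delta\le1/4$, and consider algorithms that learn about the input only from the running times and final values of randomly drawn evaluations. For each fixed $\zeta\in(0,1)$ we give one whose expected cost, on every input, is within a constant factor of the least cost of any such algorithm with error $(1-\zeta)\varepsilon$. This is impossible for $\zeta=0$. For every fixed input whose terms are not all equal, we also find the optimal cost, with its leading constant, as $\varepsilon,\delta\to0$. On some inputs the saving over every correct algorithm that finishes its evaluations is a factor of order $1/\varepsilon$, even though the expensive terms are too numerous to ignore.

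*Keywords:* Sampling; Query size estimation; Instance optimality

## 1. Introduction

Many problems of estimating the size of a query have the following form. The answer is split into $n$ parts, of sizes $a_1,\dots,a_n\le b$. Finding $a_i$ takes $g_i$ steps, and neither number is known in advance. Put $A=\sum a_i$ and $G=\sum g_i$. We want an estimate that is within $\varepsilon A$ of $A$ with probability at least $1-\delta$, and we want to spend few steps on it.

The algorithm of Lipton and Naughton [11] adds up randomly chosen $a_i$ until the total reaches $cb$. Lynch [12, Theorem 2.3] proved that it has the required accuracy and confidence for a suitable $c$, about $3/(\delta\varepsilon^2)$ when $\varepsilon$ is small. He also showed that its expected cost lies between $cbG/A$ and $(c+1)bG/A$ [12, Theorem 2.1].

The number of samples needed is now well understood. Chen [2] showed, for closely related estimates, that $c$ can be about $2\varepsilon^{-2}\ln(2/\delta)$. Huber [8,9] obtained further savings for Boolean terms. Let $\mu$ and $\sigma^2$ be the mean and variance of a random $a_i/b$. Dagum, Karp, Luby and Ross [3] gave an algorithm whose expected number of samples is optimal on every input, up to a constant factor; see also Narayanan et al. [13]. Its expected cost has order

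$$\ln\frac1\delta\left(\frac{\sigma^2}{\varepsilon^2\mu^2}+\frac1{\varepsilon\mu}\right)\frac Gn. \tag{1}$$

All of these algorithms, like the asymptotic method of Haas and Swami [7], finish each evaluation that they start. By Wald's identity they pay $G/n$ per sample. Random costs likewise enter only through their mean in the optimality theory of Deep, Bassamboo and Juneja [4].

In this article we minimize the total cost, allowing evaluations to be suspended and resumed. Let $\mathrm{OPT}(\varepsilon,\delta)$ be the least expected cost, on a given input, of a sampling algorithm that is correct on all inputs. The competing algorithm may be designed for the given input. For $\varepsilon\le1/2$, $\delta\le1/4$ and any fixed $\zeta\in(0,1)$, we construct an algorithm with the guarantee of Lynch's theorem whose expected cost $T$ satisfies

$$T\le c_\zeta\,\mathrm{OPT}((1-\zeta)\varepsilon,\delta)$$

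on every input. We prove that no algorithm achieves this with $\zeta=0$. When $\delta$ is below a threshold depending only on $\zeta$, our algorithm also satisfies

$$T\le(1+\zeta)\,\mathrm{OPT}(\varepsilon,\delta)+c_\zeta\ln\frac1\delta\cdot\frac{bG}{\varepsilon A}.$$

The last term has order $1/\varepsilon$, whereas Lynch's bound has order $1/\varepsilon^2$. Both inequalities come from explicit upper and lower bounds. The cost $T$ never exceeds a constant multiple of (1), and it can be far smaller. If all the $g_i$ are equal, then (1) already has the right order.

The lower bounds concern algorithms that, like that of Lipton and Naughton, use $n$ only to draw indices and to scale the answer, and see no partial results. They do not apply to exhaustive evaluation of all $n$ terms.

Several ingredients come from earlier work. The division into three phases follows [3]. The last phase uses the randomly truncated sum of Rhee and Glynn [14], a relative of multilevel Monte Carlo [6], with imputed values as in the theory of censored data [15]. For known variances and costs, the best truncation was found in [14] and described by a convex hull by Kahalé [10]. Cutting off runs at a quantile is familiar from algorithm configuration [19], and the lower bounds use Wald's change of measure [18]. What is new is a guaranteed algorithm that learns the cutoff and the truncation at a cost comparable to the optimum, together with lower bounds on each input for all ways of scheduling the evaluations.

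## 2. Adaptive sampling with interruptions

An *input* is a finite list of pairs of integers $(a_i,g_i)$ with $0\le a_i\le b$, $g_i\ge1$ and $A>0$. For a uniformly random index $j$, write $(X,g)=(a_j/b,g_j)$. Then $\mu=\mathbf E[X]=A/(nb)$.

A *sampler* is a probabilistic algorithm that knows $b$ and examines the input in *steps*. A step either draws a new independent index and performs the first step of its evaluation, or performs the next step of a pending evaluation. After the $t$th step of an evaluation, the sampler learns whether $g=t$, and if so it learns $X$. It learns nothing else. Its output $Y$ estimates $\mu$, so $nbY$ estimates $A$ with the same relative error.

The *cost* of a run is its number of steps, and is infinite if the run does not halt. As in [12], only evaluation is charged. Arithmetic and random choices are free.

A sampler is *$(\varepsilon,\delta)$-correct* if on every input, with probability at least $1-\delta$, it halts with $|Y-\mu|\le\varepsilon\mu$. For a given input, $\mathrm{OPT}(\varepsilon,\delta)$ is the infimum of the expected costs of these samplers. Throughout,

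$$0<\varepsilon\le1/2,\qquad0<\delta\le1/4,\qquad\eta=\varepsilon\mu,$$

and constants in $O(\cdot)$ are absolute unless stated otherwise.

For integers $t\ge0$, define

$$s_t=\mathrm{pr}(g>t),\qquad \ell_t=\mathbf E[X;\,g\le t],\qquad C_t=\mathbf E[\min(g,t)]=\sum_{u=1}^ts_{u-1},$$

$$F_t(\theta)=\mathbf E[(X-\theta)^2;\,g>t],\qquad r_t=\min_{0\le\theta\le1}F_t(\theta).$$

Then $r_0=\sigma^2$ and $r_t\le s_t/4$. For $t\ge1$, the number $v_t=r_{t-1}-r_t\ge0$ is the variance resolved by step $t$. For $1\le t\le g_{\max}=\max_i g_i$, let

$$W_t^2=\inf_{N_1\ge\dots\ge N_t>0}\Bigl(\sum_{u=1}^ts_{u-1}N_u\Bigr)\Bigl(\sum_{u=1}^t\frac{v_u}{N_u}\Bigr). \tag{2}$$

One may think of $N_u$ as the number of samples that are allowed $u$ steps. The two factors are then a cost and a variance. Both $C_t$ and $W_t$ are nondecreasing in $t$.

Evaluations of at most $t$ steps can only locate $\mu$ in $[\ell_t,\ell_t+s_t]$. For $0<x<1$, a single estimate has relative error at most $x$ on this whole interval exactly when $t$ is at least

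$$\tau(x)=\min\{t\ge1:(1-x)s_t\le2x\ell_t\}.$$

The function $\tau$ is nonincreasing and at most $g_{\max}$. Since $\ell_t\ge\mu-s_t$,

$$s_t>x\mu\qquad\text{for }0\le t<\tau(x). \tag{3}$$

The next lemma solves (2). It is essentially the convex hull construction in [10], and it holds for arbitrary numbers $s_{u-1}>0$ and $v_u\ge0$.

**Lemma 2.1.** *There are $\nu_1\ge\dots\ge\nu_t\ge0$ such that $\sum s_{u-1}\nu_u=W_t^2$ and $\sum v_u/(\nu_u+x)\le1$ for every $x>0$. Also, $W_t>0$ unless $v_1,\dots,v_t$ all vanish.*

**Proof.** Let $\kappa_u$ be the slope on $[C_{u-1},C_u]$ of the least concave majorant of the points $(C_u,v_1+\dots+v_u)$, $0\le u\le t$. The slopes are nonnegative and nonincreasing. The partial sums of $v_u-s_{u-1}\kappa_u$ are nonpositive, and they vanish at the vertices of the majorant, including $u=t$. For positive nonincreasing $N_u$, summation by parts therefore gives

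$$\sum v_u/N_u\ge\sum s_{u-1}\kappa_u/N_u,$$

with equality if $N_u$ changes only at vertices.

Put $w=\sum s_{u-1}\sqrt{\kappa_u}$, which is positive unless all $v_u$ vanish. The Cauchy–Schwarz inequality gives $W_t\ge w$. For $\nu_u=w\sqrt{\kappa_u}$ we have $\sum s_{u-1}\nu_u=w^2$, and the case of equality gives $\sum v_u/(\nu_u+x)\le1$. Letting $x\to0$ shows that $W_t\le w$. □

### 2.1. The algorithm

Fix $0<\gamma\le1/10$, and put $\alpha=\gamma/10$ and $z=(1-\varepsilon)/2$. Note that $1/4\le z\le1/2$ and $\varepsilon\le2z$.

The basic procedure has parameters $L\ge1$ and $\lambda\in[\gamma,1-2\gamma]$. Roughly, $\lambda$ is the share of the error assigned to evaluations that run past a cutoff. Each phase uses new draws. The first is the Lipton–Naughton loop, changed so that it does not wait for its slowest evaluations.

**Algorithm 1.**

*Phase 1.*

> $c\leftarrow\lceil6L\rceil$, $S\leftarrow0$, $m\leftarrow0$
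> **repeat**
> &emsp;**if** fewer than $10c$ evaluations are pending
> &emsp;&emsp;**then** start a new one, and $m\leftarrow m+1$
> &emsp;&emsp;**else** advance a pending one that has had the fewest steps
> &emsp;**if** this step finished an evaluation **then** add its value $X$ to $S$
> **until** $S\ge c$

*Phase 2.* Put $K=m/(\alpha^3\varepsilon)$. Take a pilot sample whose size is Poisson with mean $K$. In round $t=1,2,\dots$, give one step to each unfinished member. Let $K\hat s_t$ be the number of members with $g>t$, and let $K\hat\ell_t$ be the total value of the others. Stop after the first round $H$ for which

$$z\hat s_H\le(\lambda+5\alpha)\varepsilon\hat\ell_H. \tag{4}$$

If $\hat\ell_H=0$, return $0$. Otherwise $\hat s_t>0$ for $0\le t<H$.

Write $X^*=X$ if $g\le H$, and $X^*=z$ if $g>H$. For $0\le t<H$, let $\theta_t$ be the average of $X^*$ over the members with $g>t$, and let $K\hat r_t$ be the sum of $(X^*-\theta_t)^2$ over them. Put $\theta_H=z$ and $\hat r_H=0$. Apply Lemma 2.1 to $\hat s_{t-1}$ and $\hat v_t=\hat r_{t-1}-\hat r_t\ge0$, $1\le t\le H$, obtaining $\hat W$ and $\hat\nu_t$. Set

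$$\Delta=\frac{(1-\lambda-\gamma)\varepsilon\hat\ell_H}{1+2\alpha},\qquad\beta=\frac{2(1+\gamma)L}{\Delta^2},\qquad N_t=\lceil K+\beta\hat\nu_t\rceil,\qquad q_t=\frac{N_t}{N_1}.$$

*Phase 3.* Repeat the following $N_1$ times. Choose $B\in\{1,\dots,H\}$ with $\mathrm{pr}(B\ge t)=q_t$, and run a new evaluation for $\min(g,B)$ steps. With $M_t=X$ if $g\le t$ and $M_t=\theta_t$ otherwise, compute

$$Z=M_0+\sum_{t=1}^B\frac{M_t-M_{t-1}}{q_t}.$$

Return the average $Y$ of these values.

For the analysis, let $t^*=\tau(\lambda\varepsilon)$. By its definition,

$$zs_{t^*}\le\lambda\varepsilon\ell_{t^*},\qquad s_{t^*}\le2\ell_{t^*},\qquad\mu\le3\ell_{t^*}. \tag{5}$$

We use the following standard inequalities [1]. A sum of independent variables in $[0,1]$ whose mean is at most $u$ reaches $2u$ with probability at most $e^{-u/3}$. If its mean is at least $u$, it is at most $u/2$ with probability at most $e^{-u/8}$. For independent centered variables bounded in absolute value by $M$, with total variance $V$, Bernstein's inequality bounds the probability that their sum has absolute value at least $x$ by $2\exp(-x^2/(2V+2Mx/3))$.

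**Lemma 2.2.** *With probability at least $1-4e^{-L}$, Phase 1 gives no evaluation more than $t^*$ steps, and ends with $3L/\mu\le m\le\lceil22c/\mu\rceil$.*

**Proof.** Regard the draws as an infinite sequence chosen in advance, and let $m_1=\lceil2c/\ell_{t^*}\rceil$. Each of the following fails with probability at most $e^{-c/6}\le e^{-L}$.

1. The first $\lfloor c/(2\mu)\rfloor$ draws have total value less than $c$.
2. The first $\lceil22c/\mu\rceil$ draws have total value more than $11c$.
3. Among the first $m_1$ draws, those with $g\le t^*$ have total value more than $c$.
4. Among the first $m_1$ draws, fewer than $10c$ have $g>t^*$.

For the last statement, the expected number is at most $4c+1\le5c$ by (5).

Assume all four. The first gives the lower bound on $m$. When an evaluation is started, all earlier draws have total value less than $c+10c$, so the second gives the upper bound.

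Suppose an evaluation is about to receive step $t^*+1$. Then $10c$ evaluations are pending, and each has had at least $t^*$ steps. By the fourth statement, more than $m_1$ evaluations have been started. All those with $g\le t^*$ have finished, so $S>c$ by the third. The loop would already have ended. □

The pilot must be accurate for all $t$ and $\theta$ at once. A union bound would lose a factor depending on the input. We avoid this with the matrix supermartingale method of Tropp [16].

**Lemma 2.3.** *Let $\Pi_1,\dots,\Pi_n$ be independent Poisson variables of mean $K/n$, and let $w_i\in\mathbb R^k$ with $|w_i|\le1$. With probability at least $1-2ke^{-L}$, for all $j\le n$ and $y\in\mathbb R^k$,*

$$\Bigl|\sum_{i\le j}\Bigl(\frac{\Pi_i}K-\frac1n\Bigr)\langle w_i,y\rangle^2\Bigr|\le\frac\alpha n\sum_{i\le j}\langle w_i,y\rangle^2+\frac{L|y|^2}{\alpha K}.$$

**Proof.** We use the following consequence of Lieb's theorem [17, Corollary 3.3]. For a fixed symmetric matrix $\Xi$ and a random symmetric matrix $\Theta$,

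$$\mathbf E\operatorname{tr}\exp(\Xi+\Theta)\le\operatorname{tr}\exp(\Xi+\log\mathbf Ee^\Theta).$$

Let $\Omega_i=w_iw_i^{\mathsf T}$ and $u=\pm\alpha$. The eigenvalues of $\Omega_i$ lie in $[0,1]$, so

$$\log\mathbf Ee^{u\Pi_i\Omega_i}=\frac Kn(e^{u\Omega_i}-I)\preceq\frac Kn(u+\alpha^2)\Omega_i.$$

Put $\Xi_j=\sum_{i\le j}(u\Pi_i-(u+\alpha^2)K/n)\Omega_i$. The trace exponential is monotone, so $\operatorname{tr}\exp\Xi_j$ is a nonnegative supermartingale starting at $k$. It ever reaches $e^L$ with probability at most $ke^{-L}$. Otherwise $y^{\mathsf T}\Xi_jy\le L|y|^2$ for all $j$ and $y$. The two signs of $u$ give the lemma. □

Condition on an outcome of Phase 1 for which the conclusion of Lemma 2.2 holds. Then

$$K\ge\frac{3L}{\alpha^3\eta},\qquad K=O\Bigl(\frac L{\gamma^3\eta}\Bigr). \tag{6}$$

The multiplicities of the $n$ indices in the pilot are independent Poisson variables of mean $K/n$. Let $K\hat F_t(\theta)$ be the sum of $(X-\theta)^2$ over pilot members with $g>t$, including those whose values are never seen.

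Write $x_i=a_i/b$. Apply Lemma 2.3 with the indices in decreasing order of cost, $w_i=(x_i,1-x_i)$, and $y=(1,1)$ or $y=(1-\theta,-\theta)$. Apply it again in increasing order of cost, with $w_i=\sqrt{x_i}$. With probability at least $1-6e^{-L}$,

$$|\hat f-f|\le\alpha f+\alpha^2\eta\qquad\text{for }f=s_t,\ \ell_t,\ F_t(\theta), \tag{7}$$

simultaneously for all $t\ge0$ and $\theta\in[0,1]$. The next three lemmas assume (6) and (7). Put

$$\varphi(\lambda)=\frac{1-\lambda-\gamma}{1+2\lambda+2\gamma}\ge\frac\gamma3.$$

**Lemma 2.4.** *We have $H\le t^*$, $s_H\le4\eta$, $\hat s_H\le5\eta$, and*

$$\gamma\eta/4\le(1-4\alpha)\varphi(\lambda)\eta\le\Delta\le\varepsilon\ell_H-zs_H.$$

*In particular, $\hat\ell_H>0$.*

**Proof.** At $t=t^*$, (5) and (7) give $\hat\ell_t\ge(1-2\alpha)\ell_t$ and $z\hat s_t\le(\lambda+2\alpha)\varepsilon\ell_t$. Since $(\lambda+5\alpha)(1-2\alpha)\ge\lambda+2\alpha$, the test (4) succeeds by round $t^*$.

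Now omit the subscript $H$. By (4) and (7),

$$(1-\alpha)zs\le(\lambda+6\alpha)\varepsilon\ell+\alpha^2\eta.$$

Substituting $\eta\le\varepsilon(\ell+s)\le\varepsilon\ell+2zs$ gives $(1-2\alpha)zs\le(\lambda+7\alpha)\varepsilon\ell$. Hence

$$zs\le(\lambda+\gamma)\varepsilon\ell.$$

It follows that $s\le4\eta$ and $\mu\le(1+2\lambda+2\gamma)\ell\le3\ell$. Then (7) gives $\hat s\le5\eta$ and $|\hat\ell-\ell|\le2\alpha\ell$. Thus $\Delta$ lies between $1-4\alpha$ and $1$ times $(1-\lambda-\gamma)\varepsilon\ell$. This last quantity is at least $\varphi(\lambda)\eta$ and at most $\varepsilon\ell-zs$. □

For a positive nonincreasing sequence $N_1,\dots,N_H$, define $\omega_0=1/N_1$ and $\omega_t=1/N_{t+1}-1/N_t$ for $1\le t<H$. These weights are nonnegative and sum to $1/N_H$. For any numbers $f_0,\dots,f_H$,

$$\sum_{t=1}^H\frac{f_{t-1}-f_t}{N_t}=\sum_{t=0}^{H-1}\omega_t(f_t-f_H). \tag{8}$$

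**Lemma 2.5.** *Given the first two phases, $|Y-\mu|\le\varepsilon\mu$ with probability at least $1-2e^{-L}$.*

**Proof.** The variables $U_t=\mathbf 1\{B\ge t\}/q_t$ form a martingale independent of $(X,g)$, with $U_1=1$ and $\mathbf E[U_t^2]=1/q_t$. Since $M_H=X^*$, summation by parts gives

$$Z-X^*=\sum_{t=1}^{H-1}(U_{t+1}-U_t)(X^*-\theta_t)\mathbf 1\{g>t\}.$$

Hence $\mathbf E[Z]=\mathbf E[X^*]=\ell_H+zs_H$. The total variation of the sequence $U_t$ is at most $2/q_H-1$, so

$$|Z-\mathbf E[Z]|/N_1\le2/N_H\le2/K.$$

Orthogonality of the increments of $U_t$, together with $\mathbf{Var}[X^*]\le\mathbf E[(X^*-\theta_0)^2]$, gives

$$\mathbf{Var}[Y]\le\sum_{t=0}^{H-1}\omega_t\,\mathbf E[(X^*-\theta_t)^2;\,g>t].$$

For $\theta\in[0,1]$, the squares $(X^*-\theta)^2$ and $(X-\theta)^2$ differ by at most $\mathbf 1\{g>H\}$. By (7) and Lemma 2.4,

$$\mathbf E[(X^*-\theta_t)^2;\,g>t]\le\frac{\hat r_t+\hat s_H+\alpha^2\eta}{1-\alpha}+s_H\le\frac{\hat r_t}{1-\alpha}+10\eta.$$

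By (8) and Lemma 2.1, $\sum\omega_t\hat r_t=\sum\hat v_t/N_t\le1/\beta$. Using (6) and $\gamma\eta/4\le\Delta\le\eta$, we get

$$2\,\mathbf{Var}[Y]+\frac{4\Delta}{3K}\le\frac2{(1-\alpha)\beta}+\frac{22\eta}K\le\frac{\Delta^2}L\Bigl(\frac1{(1+\gamma)(1-\alpha)}+\frac\gamma8\Bigr)\le\frac{\Delta^2}L.$$

By Bernstein's inequality, $|Y-\ell_H-zs_H|\le\Delta$ with probability at least $1-2e^{-L}$. In that case Lemma 2.4 gives

$$(1-\varepsilon)(\ell_H+s_H)\le Y\le(1+\varepsilon)\ell_H.$$

The lemma follows because $\ell_H\le\mu\le\ell_H+s_H$. □

**Lemma 2.6.** *Given the first two phases, the expected cost of Phase 3 is at most*

$$(K+1)C_{t^*}+(1+O(\gamma))\,\beta\,\bigl(W_{t^*}^2+\eta C_{t^*}/\gamma\bigr).$$

**Proof.** For $t<H$, (3) gives $s_t>\lambda\eta\ge\alpha\eta$, so $|\hat s_t-s_t|\le2\alpha s_t$ by (7). The expected cost is therefore

$$\sum_{t=1}^Hs_{t-1}N_t\le(K+1)C_H+\frac{\beta\hat W^2}{1-2\alpha}.$$

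To bound $\hat W$, apply (7) at the $\theta$ that minimizes $F_t$. Since $r_H\le s_H/4\le\eta$,

$$\hat r_t\le(1+\alpha)r_t+\alpha^2\eta+\hat s_H\le(1+\alpha)(r_t-r_H)+7\eta.$$

Let $\nu_t$ be the sequence of Lemma 2.1 for the true $W_H$, and put $N_t'=\nu_t+\eta/\gamma$. Applying (8) with $N'$ to both $\hat r$ and $r$ gives

$$\sum\frac{\hat v_t}{N_t'}\le(1+\alpha)\sum\frac{v_t}{N_t'}+\frac{7\eta}{N_H'}\le1+\alpha+7\gamma.$$

Also $\sum\hat s_{t-1}N_t'\le(1+2\alpha)(W_H^2+\eta C_H/\gamma)$. By (2), $\hat W^2$ is at most the product of these two bounds. Finally, $H\le t^*$. □

Let $\mathcal E$ be the event that the conclusion of Lemma 2.2 holds, (7) holds, and $|Y-\mu|\le\varepsilon\mu$. We have shown that $\mathrm{pr}(\mathcal E)\ge1-12e^{-L}$.

On $\mathcal E$, the first two phases cost at most the sum of $\min(g,t^*)$ over the first $\lceil22c/\mu\rceil$ draws and over the pilot. Together with (6) and Lemmas 2.4 and 2.6, this gives

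$$\mathbf E[\mathrm{cost};\,\mathcal E]\le L\Psi(\lambda),\qquad\Psi(\lambda)=\frac{(2+c_0\gamma)W_{\tau(\lambda\varepsilon)}^2}{\varphi(\lambda)^2\eta^2}+\frac{c_0C_{\tau(\lambda\varepsilon)}}{\gamma^3\eta}, \tag{9}$$

for an absolute constant $c_0$.

Outside $\mathcal E$, the procedure may be caught in very long evaluations. We protect against this by the classical device of interleaving independent copies.

**Algorithm 2.** For $j=0,1,\dots$, put $\delta_j=\delta\gamma^{4(j+1)}$. Copy $j$ of Algorithm 1 uses $L=L_j=\ln(12/\delta_j)$ and $\lambda=\lambda_j$, where $\lambda_0=\gamma$ and $\lambda_j=1-2\gamma$ for $j\ge1$. Give the $k$th step of copy $j$ the label $k/((1-\gamma)\gamma^j)$. Perform the steps in order of their labels, and return the first answer produced.

**Theorem 2.1.** *Let $\Lambda=\ln(12/(\delta\gamma^4))$. Algorithm 2 is $(\varepsilon,\delta)$-correct, and on every input its expected cost $T$ satisfies both*

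$$T\le\Lambda\Bigl((2+O(\gamma))\frac{W_t^2}{\eta^2}+O(\gamma^{-3})\frac{C_t}\eta\Bigr)\qquad\text{for }t=\tau(\gamma\varepsilon), \tag{10}$$

$$T\le O(\gamma^{-4})\,\Lambda\Bigl(\frac{W_t^2}{\eta^2}+\frac{C_t}\eta\Bigr)\qquad\text{for }t=\tau((1-2\gamma)\varepsilon). \tag{11}$$

**Proof.** Let $\mathcal E_j$ be the event $\mathcal E$ for copy $j$, run by itself. These events are independent, and all of them hold with probability at least $1-\sum\delta_j\ge1-\delta$. This proves correctness.

At most $x$ steps have labels at most $x$. So if copy $j$ needs $T_j$ steps, the total cost is at most $T_j/((1-\gamma)\gamma^j)$. Fix $i\in\{0,1\}$, and use this bound for the first $j\ge i$ such that $\mathcal E_j$ holds. Each $\delta_j$ is at most $\gamma^4$, and $L_j\le(j+1)\Lambda$. By independence and (9),

$$T\le\frac\Lambda{1-\gamma}\sum_{j\ge i}(j+1)\gamma^{4(j-i)-j}\,\Psi(\lambda_j).$$

Taking $i=1$ gives (11). The monotonicity of $\tau$, $W_t$ and $C_t$ gives $\Psi(1-2\gamma)\le9\gamma^{-2}\Psi(\gamma)$. Thus for $i=0$ the sum is $(1+O(\gamma))\Psi(\gamma)$. Since $\varphi(\gamma)^{-2}=1+O(\gamma)$, this gives (10). □

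### 2.2. Lower bounds

Fix an input, and an $(\varepsilon,\delta)$-correct sampler whose expected cost $T$ on it is finite. Let $P$ be the law of $(X,g)$.

The outcome of a step is either a value or the word "pending". Given the past, the outcome of a $u$th step has a law $P_u$ that depends only on $u$. For $u\le g_{\max}$, let $n_u$ be the expected number of $u$th steps performed, and now put $N_u=n_u/s_{u-1}$. A $u$th step leaves its evaluation pending with probability $s_u/s_{u-1}$, so $n_{u+1}\le n_us_u/s_{u-1}$. Therefore

$$N_1\ge N_2\ge\cdots,\qquad T=\sum_us_{u-1}N_u. \tag{12}$$

By a *law* we mean a finitely supported distribution on $\{0,1/b,\dots,1\}\times\{1,2,\dots\}$.

**Lemma 2.7.** *Let $Q^0,Q^1$ be laws whose supports contain that of $P$, and whose means satisfy $(1+\varepsilon)\mu^0<(1-\varepsilon)\mu^1$. Let $\mathcal L^j$ be the sum, over all steps performed, of $\ln(P_u(o)/Q_u^j(o))$, where the step is the $u$th of its evaluation and $o$ is its outcome. Then, under $P$,*

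$$\mathbf E[\max(\mathcal L^0,\mathcal L^1)]\ge\ln\frac1{2\delta}.$$

**Proof.** Let $E_j$ be the event that the sampler halts with $|Y-\mu^j|>\varepsilon\mu^j$. We first check that $Q^j(E_j)\le\delta$. Approximate $Q^j$ by laws with the same support and rational probabilities, which come from inputs. For fixed $k$, consider the event of halting within $k$ steps with $|Y-\mu^j|>\varepsilon\mu^j+1/k$. It has probability at most $\delta$ under all close enough approximations, and hence under $Q^j$. Now let $k\to\infty$.

A change of measure gives $\mathbf E[e^{-\mathcal L^j};E_j]\le\delta$. Every halting run lies in $E_0\cup E_1$, so $\mathbf E[e^{-\max(\mathcal L^0,\mathcal L^1)}]\le2\delta$. The $\mathcal L^j$ are integrable because $T<\infty$, and Jensen's inequality finishes the proof. □

Define $d>0$ by $d+2\sqrt d=\ln(1/(2\delta))$. Then $\frac1{16}\ln(1/\delta)\le d\le\ln(1/\delta)$, and $d\sim\ln(1/\delta)$ as $\delta\to0$.

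**Theorem 2.2.** *For every $(\varepsilon,\delta)$-correct sampler, every input and every $\gamma\in(0,1)$, the expected cost $T$ satisfies*

$$T\ge\frac{\ln(1/(2\delta))}{10\ln(8/\gamma)}\cdot\frac{C_t}\eta\qquad\text{for }t=\tau((1+\gamma)\varepsilon), \tag{13}$$

$$T\ge2d\Bigl((1-\gamma)^2\frac{W_t^2}{\eta^2}-\frac{C_t}{\gamma\eta}\Bigr)\qquad\text{for }1\le t\le g_{\max}. \tag{14}$$

**Proof.** We may assume $T<\infty$. For (13), write $s=s_{t-1}$ and $\ell=\ell_{t-1}$, and let $0<\rho<1$. For $j=0,1$, obtain $Q^j$ from $P$ by replacing a pair with $g\ge t$ by the pair $(j,t)$, with probability $1-\rho$. Then

$$\mu^0=\ell+\rho(\mu-\ell)\le\min(\mu,\ell+\rho s),\qquad\mu^1=\mu^0+(1-\rho)s.$$

Lemma 2.7 applies if $(1-\varepsilon)(1-\rho)s>2\varepsilon\mu^0$.

If $s\ge10\eta$, take $\rho=1-5\eta/s$. The condition holds, and $s\ln(1/\rho)\le10\eta$. If $s<10\eta$, take $\rho=\gamma/8$. The definition of $t$ gives $2(1+\gamma)\varepsilon\ell<(1-\varepsilon)s$, and so

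$$2\varepsilon\mu^0<(1-\varepsilon)s(1-\gamma/2+2\rho)<(1-\varepsilon)(1-\rho)s.$$

In both cases $s\ln(1/\rho)\le10\eta\ln(8/\gamma)$.

We have $Q_u^j=P_u$ for $u\ne t$, and $Q_t^j\ge\rho P_t$. So both $\mathcal L^j$ are at most $\ln(1/\rho)$ times the number of $t$th steps. Lemma 2.7 gives $N_ts\ln(1/\rho)\ge\ln(1/(2\delta))$. By (12), $T\ge N_tC_t$, which proves (13).

For (14), put $N_u'=N_u+2d/(\gamma\eta)$. We claim that

$$V:=\sum_{u=1}^t\frac{v_u}{N_u'}\le\frac{\eta^2}{2d(1-\gamma)^2}. \tag{15}$$

This suffices, since (2) and (12) give $W_t^2\le V\,(T+2dC_t/(\gamma\eta))$.

Suppose that (15) fails. Then there is $y>\eta/V$ with

$$J:=\frac{y^2V}{2(1-\gamma)^2}<d.$$

Since $y\eta<y^2V<2d$, the nondecreasing numbers $y_u=y/N_u'$ are less than $\gamma$.

Let $\xi_u$ be the conditional mean of $X$ given the outcomes of the first $u$ steps of its evaluation, so that $\xi_u=X$ if $g\le u$. Then $\mathbf E[(X-\xi_u)^2]=r_u$. The martingale differences $D_u=\xi_u-\xi_{u-1}$ therefore satisfy $\mathbf E[D_u^2]=\mathbf E[XD_u]=v_u$. With $y_0=0$, put

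$$h_u=\sum_{k=1}^uy_kD_k=\sum_{k=1}^u(y_k-y_{k-1})(\xi_u-\xi_{k-1}).$$

The second form shows that $|h_u|\le\gamma$.

Let $Q^\pm$ have density $1\pm h_t$ with respect to $P$. The two means are $\mu\pm yV$, and $yV>\eta$, so Lemma 2.7 applies. Steps beyond the $t$th contribute nothing to $\mathcal L^\pm$. By Taylor's theorem, a $u$th step with $u\le t$ contributes

$$\ln\frac{1\pm h_{u-1}}{1\pm h_u}\le\mp\frac{y_uD_u}{1\pm h_{u-1}}+\frac{y_u^2D_u^2}{2(1-\gamma)^2}.$$

Summing the two terms on the right over the run gives $\mathcal L^\pm\le\Gamma^\pm+\Gamma$, where $\Gamma$ is the same for both signs.

Given the past, at a $u$th step $h_{u-1}$ is known, and $D_u$ has mean zero and second moment $v_u/s_{u-1}$. Hence

$$\mathbf E[\Gamma]=\sum_{u=1}^t\frac{N_uy_u^2v_u}{2(1-\gamma)^2}\le J,\qquad\mathbf E[(\Gamma^\pm)^2]\le2J,$$

the second bound by orthogonality of martingale differences. Since $\max(\Gamma^+,\Gamma^-)\le((\Gamma^+)^2+(\Gamma^-)^2)^{1/2}$,

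$$\mathbf E[\max(\mathcal L^+,\mathcal L^-)]\le J+2\sqrt J<d+2\sqrt d=\ln\frac1{2\delta}.$$

This contradicts Lemma 2.7. □

### 2.3. Optimality

The upper and lower bounds combine to give our main result.

**Theorem 2.3.** *For each $\zeta\in(0,1)$ there are positive constants $\gamma$, $c_\zeta$ and $\delta_\zeta$, depending only on $\zeta$, with the following property. For all $b$, $\varepsilon\le1/2$ and $\delta\le1/4$, Algorithm 2 is $(\varepsilon,\delta)$-correct, and on every input its expected cost $T$ satisfies*

$$T\le c_\zeta\,\mathrm{OPT}((1-\zeta)\varepsilon,\delta).$$

*If $\delta\le\delta_\zeta$, then also*

$$T\le(1+\zeta)\,\mathrm{OPT}(\varepsilon,\delta)+c_\zeta\ln\frac1\delta\cdot\frac{bG}{\varepsilon A}.$$

**Proof.** Take $\gamma\le\min(\zeta/3,1/10)$. Put $\varepsilon'=(1-\zeta)\varepsilon$, $\eta'=\varepsilon'\mu$, $T'=\mathrm{OPT}(\varepsilon',\delta)$ and $t=\tau((1-2\gamma)\varepsilon)$. Since $(1+\gamma)\varepsilon'\le(1-2\gamma)\varepsilon$, we have $t\le\tau((1+\gamma)\varepsilon')$. Thus (13) gives

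$$dC_t/\eta'=O(\ln(8/\gamma))\,T'.$$

Applying (14) with $1/2$ in place of $\gamma$ gives

$$dW_t^2/\eta'^2\le2T'+8dC_t/\eta'.$$

We have $\eta'\le\eta$, and $\Lambda/d$ is bounded in terms of $\gamma$. The first assertion now follows from (11).

For the second, combine (10) and (14) at $t=\tau(\gamma\varepsilon)$. Since $C_t/\eta\le bG/(\varepsilon A)$,

$$T\le(1+O(\gamma))\frac\Lambda d\,\mathrm{OPT}(\varepsilon,\delta)+O(\gamma^{-3})\,\Lambda\,\frac{bG}{\varepsilon A}.$$

Choose $\gamma$ so small that the factor $1+O(\gamma)$ is at most $1+\zeta/2$. For this $\gamma$, we have $\Lambda/d\to1$ as $\delta\to0$. □

**Corollary 2.1.** *Fix an input with $\sigma>0$, and let $W=W_{g_{\max}}$. As $\varepsilon$ and $\delta$ tend to $0$, at any relative rate,*

$$\mathrm{OPT}(\varepsilon,\delta)\sim\frac{2W^2\ln(1/\delta)}{\varepsilon^2\mu^2}.$$

**Proof.** By Lemma 2.1, $W>0$. Use (10), and use (14) at $t=g_{\max}$. For fixed $\gamma$, the terms in $1/\eta$ are of lower order. Then let $\gamma\to0$. □

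For unit costs, the algorithm of [3] is optimal up to a constant factor with no change in $\varepsilon$. For general costs, the change from $\varepsilon$ to $(1-\zeta)\varepsilon$ is necessary. The obstruction is the one that Farrell [5] found for one-sided sequential tests. A similar one arises for quantiles in [13].

**Theorem 2.4.** *Fix $b$, $\varepsilon\le1/2$ and $\delta\le1/4$. For every $(\varepsilon,\delta)$-correct sampler, the ratio of its expected cost to $\mathrm{OPT}(\varepsilon,\delta)$ is unbounded over the inputs.*

**Proof.** For rational $s\in(0,1)$, an integer $M\ge2$ and $j\in\{0,1\}$, let $I(s,M,j)$ be an input on which $(X,g)$ is $(1,1)$ with probability $1-s$ and $(j,M)$ otherwise. Put $\bar s=2\varepsilon/(1+\varepsilon)$.

Suppose that $u=\bar s-s>0$. We first show that $\mathrm{OPT}(\varepsilon,\delta)=O(u^{-2}\ln(1/\delta))$ on $I(s,M,j)$, for all $M$. In round $k=1,2,\dots$, give one step to each of $\lceil2u^{-2}\ln(2^{k+1}/\delta)\rceil$ new evaluations. Return $1-\varepsilon$ if the fraction that do not finish with value $1$ is less than $s+u/2$. Alternate these steps with those of any $(\varepsilon,\delta/2)$-correct sampler, and return the first answer.

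Consider an arbitrary input. If $\mathrm{pr}((X,g)\ne(1,1))\le\bar s$, then $(1-\varepsilon)/(1+\varepsilon)\le\mu\le1$, and the answer $1-\varepsilon$ is accurate. Otherwise, Hoeffding's inequality shows that round $k$ returns it with probability at most $\delta2^{-k-1}$. So the combined sampler is $(\varepsilon,\delta)$-correct. On $I(s,M,j)$, each round returns with probability at least $1/2$, which gives the stated cost.

Now suppose that some correct sampler has bounded ratio. Then its expected cost on all these inputs is at most $c_1/u^2$, for a constant $c_1$. Let $\mathrm{pr}_s$ describe its run when each evaluation finishes at once with value $1$ with probability $1-s$, and otherwise never finishes. Let $\mathbf T$ be the cost of this run. Runs of fewer than $M$ steps have the same distribution as on $I(s,M,j)$. Taking $M$ large, Markov's inequality gives

$$\mathrm{pr}_s(\mathbf T>k)\le\frac{c_1}{u^2k}\qquad\text{for rational }s<\bar s.$$

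For rational $s>\bar s$, no answer is accurate for both $I(s,M,0)$ and $I(s,M,1)$. Hence $\mathrm{pr}_s(\mathbf T\le k)\le2\delta\le1/2$ for every $k$. This probability is continuous in $s$, so the bound also holds at $\bar s$.

Fix $k$, and let $k_s=\lceil8c_1/u^2\rceil$. For rational $s<\bar s$ close enough to $\bar s$, the event $k<\mathbf T\le k_s$ has $\mathrm{pr}_s$-probability at least $1/4$. It depends only on the first $k_s$ draws and the sampler's own random choices. By the Cauchy–Schwarz inequality,

$$\frac1{16}\le\mathrm{pr}_{\bar s}(k<\mathbf T\le k_s)\Bigl(1+\frac{u^2}{\bar s(1-\bar s)}\Bigr)^{k_s}\le\mathrm{pr}_{\bar s}(k<\mathbf T<\infty)\exp\frac{8c_1+1}{\bar s(1-\bar s)}.$$

The right side tends to $0$ as $k\to\infty$, a contradiction. □

## 3. Comparison with other sampling algorithms

Two simple consequences of Theorem 2.1 can be compared directly with the earlier bounds.

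**Corollary 3.1.** *Take $\gamma=1/10$. For every $t$ with $s_t\le\varepsilon\mu/2$, the expected cost of Algorithm 2 is*

$$O\Bigl(\ln\frac1\delta\Bigl(\frac{\sigma^2}{\varepsilon^2\mu^2}+\frac1{\varepsilon\mu}\Bigr)C_t\Bigr). \tag{16}$$

*It is also*

$$O\Bigl(\ln\frac1\delta\Bigl(\frac b{\varepsilon A}\sum_{i=1}^n\sqrt{g_i}\Bigr)^2\Bigr). \tag{17}$$

**Proof.** Let $k=\tau(4\varepsilon/5)$, the index in (11). By (3), $k\le t$. A constant sequence in (2) gives $W_k^2\le\sigma^2C_k$, and (16) follows.

For (17), let $\rho=\mathbf E[\sqrt g]$, and take $N_u=u^{-1/2}$ in (2). The first factor is at most $2\rho$. By (8) and $r_u\le s_u/4$, the second is at most $\rho/4$. Thus $W_k^2\le\rho^2/2$. By (3), $\rho\ge s_{k-1}\sqrt k\ge\frac45\eta\sqrt k$, so $C_k\le\rho\sqrt k\le5\rho^2/(4\eta)$. Now (11) is $O(\rho^2\eta^{-2}\ln(1/\delta))$, which is (17). □

Since $C_t\le G/n$, the bound (16) is never worse than (1), up to a constant factor. Since $\sigma^2\le\mu$, it is also $O(\varepsilon^{-2}\ln(1/\delta)\,bG/A)$, which is Lynch's bound with $\ln(1/\delta)$ in place of $1/\delta$. Unlike those bounds, it does not grow when the most expensive $\varepsilon\mu/2$ fraction of the terms is made more expensive. When $\mu$ is bounded away from $0$, (17) replaces the mean cost $\mathbf E[g]$ in Lynch's bound by $(\mathbf E[\sqrt g])^2$.

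The gain does not come only from ignoring rare terms. Let $1/\varepsilon\ge40$ be an integer, and let $X$ be a fair bit independent of $g$, where

$$g=\begin{cases}1&\text{with probability }1-10\varepsilon,\\ \varepsilon^{-2}&\text{with probability }10\varepsilon.\end{cases}$$

Here $\tau(\varepsilon)=\varepsilon^{-2}$, so the expensive terms cannot be ignored, and $G/n=\Theta(1/\varepsilon)$.

A sampler that finishes all its evaluations has $N_u=N_1$ for every $u$ in (12). If it is $(\varepsilon,\delta)$-correct, then (15), with $\gamma=1/2$ and $t=g_{\max}$, gives $N_1=\Omega(\varepsilon^{-2}\ln(1/\delta))$. Its expected cost is therefore

$$\Omega(\varepsilon^{-3}\ln(1/\delta)).$$

On the other hand, taking $N_1=1$ and $N_u=\varepsilon$ for $u\ge2$ in (2) gives $W_t^2\le121/4$ for all $t$. By (11), Algorithm 2 with $\gamma=1/10$ has expected cost

$$O(\varepsilon^{-2}\ln(1/\delta)).$$

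## 4. Estimating query sizes

Let $R$ be a nonempty $r$-ary query on a structure with $n$ elements. Take the $n^r$ tuples as indices and $b=1$, and let the cost of a tuple be the number of steps needed to decide its membership in $R$. Then $\mu=|R|/n^r$ and $\sigma^2\le\mu$, so (16) gives the following.

**Theorem 4.1.** *Suppose that membership in $R$ is decided within $t\ge1$ steps for all but $\varepsilon|R|/2$ tuples. Without being given $t$, Algorithm 2 with $\gamma=1/10$ estimates $|R|$ with error $\varepsilon|R|$ and confidence $1-\delta$. Its expected number of evaluation steps is*

$$O\Bigl(\frac{t\,n^r\ln(1/\delta)}{\varepsilon^2|R|}\Bigr).$$

Lynch [12, Theorem 4.4] obtained the bound $O(n^r/|R|)$ for queries defined by local first-order formulas on structures of bounded degree. Theorem 4.1 weakens the hypothesis on the structure.

Suppose the truth of a formula $\psi$ at a tuple depends only on the tuple's neighborhood of radius $k$ in the Gaifman graph, and that the structure is stored with incidence lists. If the neighborhood of radius $k+1$ has at most $D$ elements, a search from the tuple decides $\psi$ in time depending only on $D$, $\psi$ and the vocabulary. It is enough that this holds for all but $\varepsilon|R|/2$ tuples. The expected number of evaluation steps is then $O(n^r/|R|)$, with a constant depending on these data and on $\varepsilon$ and $\delta$. The degrees in the rest of the structure may be arbitrary.

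## 5. Future work

In our model an unfinished evaluation reveals only its age. In a database it may also reveal a partial count, and a sampler could use this to decide which evaluations to continue. Theorem 2.1 remains valid in that setting, but the optimum may be smaller. The same is true when the sampler can choose its indices and the sample is a substantial part of the input.

Theorem 2.4 shows that some loss is unavoidable at equal accuracy. Farrell's results suggest that the least possible loss is doubly logarithmic in the reciprocal of the distance to a point where $\tau$ jumps. We have not proved this. Finally, Corollary 2.1 requires $\delta\to0$, and we do not know the leading constant for fixed $\delta$.
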